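# Exact Optimality of Coordinated Beamforming for the Multicell Downlink with Strong but Spatially Separated Interference

Claude

*Autonomous unpublished manuscript*

**Abstract**—Coordinated multicell beamforming minimizes transmit power under the rule that intercell interference is treated as noise. This paper asks when that rule costs nothing. Consider a downlink with single-antenna users, linearly independent channels within each cell, perfect channel knowledge, and no sharing of data among base-stations. The main result is that coordinated beamforming with per-cell dirty-paper coding attains exactly the minimum total power over all codes, provided that the channels from each base-station to different cells are close enough to orthogonal. The rate targets must lie within a fixed distance of each other, and the channel gains must have a bounded range relative to the direct links. The targets may be arbitrarily high, and the cross links may be stronger than the direct links. Under Rayleigh fading with a fixed number of cells, the hypotheses hold with high probability once the number of antennas per user exceeds a constant. For two cells with one user each, the paper also finds the exact high-rate threshold, at any nonzero angle between the channels, beyond which a common message does better. The converse uses side information whose precision is adapted to the code.

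**Index Terms**—Beamforming, capacity, dirty-paper coding, interference channel, multicell systems, uplink-downlink duality.

## I. INTRODUCTION

A base-station with spare antennas can steer its beams away from the users of neighboring cells. Dahrouj and Yu [1] show how to do this optimally. They minimize the weighted transmit power subject to signal-to-interference-and-noise-ratio (SINR) targets by solving a dual uplink problem.

That optimum is taken over Gaussian signals, with receivers that treat other cells as noise. A general code is not so restricted. It may let users decode part of the interference [2], align the interference [3], or vary its beams and powers over time. Decoding a common message is known to save power in some multicell networks [4]. It is therefore natural to ask whether the solution of [1] is ever the true limit of the network in the regime for which it was designed, where the cross links are strong and the targets are high.

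This paper shows that it is. Let $P_{\rm CB}$ be the power of coordinated beamforming with dirty-paper coding (DPC) in each cell. Let $P^*$ be the minimum power over all codes that achieve the same rates without data sharing. There are three results.

1. Theorem 1 gives a finite set of matrix inequalities, evaluated at the dual uplink solution, which imply $P^*=P_{\rm CB}$.

2. Theorem 2 shows that these inequalities hold whenever the cells are spatially well separated. The separation needed depends on the range of the gains and on the spread of the targets, but not on the level of the targets. Consider Rayleigh fading with $N$ cells, $K$ users per cell and a fixed range of gains. Then order $N^2K$ antennas suffice for all balanced targets simultaneously. With bounded targets and a summable path loss, order $K+\log N$ antennas suffice.

3. Theorem 3 treats two cells with one user each, with no assumption of near-orthogonality. Apart from a boundary case, it decides whether $P^*=P_{\rm CB}$ at high SINR.

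In all three results, optimality means equality at a finite power and a finite number of antennas.

### A. Related Work

Treating interference as noise achieves the sum capacity of the scalar Gaussian interference channel when the cross gains are small [5], [6], [7]. The two-user condition has recently been enlarged [8], and a related stability theorem holds for weakly interacting finite-alphabet channels [9]. In the Gaussian results, the admissible cross gains shrink to zero as the powers grow. Other work studies the same strategy in terms of constant gaps or generalized degrees of freedom [10], [11].

The closest results are those of Annapureddy and Veeravalli [12] and of Shang and Poor [13]. Both give sufficient conditions for the sum capacity of two-user vector interference channels. For the real symmetric channel with single-antenna receivers and angle $\varphi$ between the channel vectors, the condition of [12] at high power is that the cross-to-direct amplitude ratio be below $\sin\varphi$. For the complex channel considered here, Theorem 3 shows that $\sin\varphi$ is the exact threshold when $\varphi\le45^\circ$. For larger angles the exact threshold is $1/(2\cos\varphi)$, which is unbounded. We know of no earlier exact result for mutually interfering multiuser cells with strong cross links and arbitrarily high rates.

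Several ingredients of the proof are borrowed. Each cell is handled by the channel enhancement of Weingarten, Steinberg and Shamai [14], with the enhanced channel read off the dual uplink, in the spirit of Mohseni and Cioffi [15]. Talagrand's inequality was brought to interference channels by Polyanskiy and Wu [16]. Absorbing a coupling error into Gaussian noise through the chain rule is related to [17]. Conditioning on a Gaussian observation at a well-chosen precision is familiar from stochastic localization [18]. The new step is to apply such an observation to the part of a transmit signal that its own users cannot see. This is what removes the need for weak cross links.

### B. Organization

Section II formulates the problem. Section III proves the converse. Section IV applies it to separated cells and large arrays, and Section V to two cells. Section VI concludes. Two lemmas are proved in the Appendix.

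*Notations:* Logarithms are natural. For a deterministic matrix, $\|\cdot\|$ is the operator norm. For a random matrix $Y$ and $L\succeq0$, we write $|Y|_L^2=\mathbb E\,\mathrm{tr}(Y^HLY)$ and $|Y|^2=|Y|_I^2$. The law of a matrix with $n$ independent $\mathcal{CN}(0,\Phi)$ columns is $\mathcal N(\Phi)$.

## II. PROBLEM FORMULATION

### A. System Model

There are $N$ cells. Each has one base-station with $N_t$ antennas and $K$ single-antenna users. Over $n$ channel uses, the users of cell $i$ receive the rows of

$$H_{ii}X_i+\sum_{m\ne i}H_{im}X_m+Z_i,\qquad Z_i\sim\mathcal N(I).\tag{1}$$

Here $X_m\in\mathbb C^{N_t\times n}$ is sent by base-station $m$. The matrices $H_{im}\in\mathbb C^{K\times N_t}$ are fixed and known everywhere. Throughout the paper, each $H_{ii}$ has rank $K$.

### B. Power Minimization over All Codes

User $k$ of cell $i$ has an SINR target $\gamma_{ik}>0$, which we read as the rate target $r_{ik}=\log(1+\gamma_{ik})$. The messages are independent and uniform, and $X_i$ is an arbitrary function of the messages of cell $i$.

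Let $P^*$ be the infimum of the numbers $P$ for which these rates are achievable with vanishing error probability and $\sum_i|X_i|^2\le nP$. Positive power weights $\alpha_i$ and a noise variance $\sigma^2$, as in [1], are covered by replacing $H_{im}$ with $H_{im}/(\sigma\sqrt{\alpha_m})$.

### C. Coordinated Beamforming

Let $\lambda_{ik}\ge0$ be dual uplink powers and let $\Lambda_i=\mathrm{diag}(\lambda_{i1},\dots,\lambda_{iK})$. For a set $\mathcal S$ of users, $\Lambda_{i,\mathcal S}$ keeps only the entries in $\mathcal S$. Define

$$\Sigma_i=I+\sum_{m\ne i}H_{mi}^H\Lambda_mH_{mi},\qquad Q_i=(H_{ii}\Sigma_i^{-1}H_{ii}^H)^{-1},$$

$$f_i(\mathcal S;\lambda)=\log\frac{\det(\Sigma_i+H_{ii}^H\Lambda_{i,\mathcal S}H_{ii})}{\det\Sigma_i}=\log\frac{\det(Q_i+\Lambda_{i,\mathcal S})}{\det Q_i}.$$

We define $P_{\rm CB}$ as the value of the dual uplink problem

$$\begin{aligned}&\text{minimize}&&\sum_{i,k}\lambda_{ik}\\&\text{subject to}&&f_i(\mathcal S;\lambda)\ge\sum_{k\in\mathcal S}r_{ik},\quad\forall i,\mathcal S.\end{aligned}\tag{2}$$

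For $K=1$ this is the linear beamforming optimum of [1, Theorem 1]. For $K>1$ it allows DPC in each cell, with time-sharing among encoding orders.

We also use

$$V_m=\Sigma_m^{-1}H_{mm}^HQ_m,\qquad F_{im}=H_{im}V_m,$$

$$A_{i,l}=Q_i+\Lambda_{i,\{1,\dots,l\}},\qquad A_i=A_{i,K}=Q_i+\Lambda_i.$$

Note that $H_{mm}V_m=I$ and $V_m^H\Sigma_m=Q_mH_{mm}$. The matrix $F_{im}$ describes the leakage that remains after coordination. The next lemma puts uplink-downlink duality in the form needed later.

*Lemma 1:* Let $\lambda$ be a local minimizer of (2). After renumbering the users in each cell, there are weights $\mu_{i1}\ge\dots\ge\mu_{iK}>\mu_{i,K+1}=0$ with the following properties. Set

$$\Phi_{i,k}=\sum_{l=k}^K(\mu_{il}-\mu_{i,l+1})A_{i,l}^{-1},\qquad C_i=\mu_{i1}Q_i^{-1},$$

$$S_i=C_i-\Phi_{i,1},\qquad\Omega_i=\sum_{m\ne i}F_{im}S_mF_{im}^H.$$

Then $S_i\succeq0$ and

$$[\Phi_{i,k}]_{kk}=1+[\Omega_i]_{kk},\tag{3}$$

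$$\sum_k\mu_{ik}r_{ik}=\sum_k\mu_{ik}\log\frac{\det A_{i,k}}{\det A_{i,k-1}},\tag{4}$$

$$\sum_{i,k}\lambda_{ik}=\sum_i\mathrm{tr}(Q_iS_i-\Lambda_i\Omega_i).\tag{5}$$

Moreover, beamforming with per-cell DPC and time-sharing among encoding orders achieves the targets in the downlink with total power $\sum\lambda_{ik}$.

In particular, $P^*\le P_{\rm CB}$. The rest of the paper concerns the reverse inequality.

### D. Motivating Example

Take two symmetric cells with one user each. The direct channel has norm one, the cross channel has norm $\beta$, and the angle between them is $\varphi\in(0,\pi/2)$. A matched beam that delivers power $\gamma$ causes interference $\gamma\beta^2\cos^2\varphi$, which is unbounded in $\gamma$. Coordinated beamforming nearly nulls this interference at high SINR, and pays a factor $1/\sin^2\varphi$ in power.

A code can try to avoid part of this cost by leaving a low-rate layer un-nulled. If $\beta$ is large, the base-station can also amplify that layer at the other user, using a direction that its own user does not see. The other user then decodes the layer and subtracts it.

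Thus the small interference at the beamforming optimum says little about competing codes. Their interference can be strong and still harmless. The converse must distinguish decodable from undecodable interference without assuming that the code has layers.

## III. A CONVERSE FOR MULTICELL SYSTEMS

### A. Entropy Inequalities

For a $K\times n$ random matrix $Y$ and $\Phi\succ0$, let

$$\bar h(Y;\Phi|O)=h(Y|O)-n\log\det(\pi e\Phi).$$

Let $D(Y\|\Phi|O)$ be the divergence of the conditional law of $Y$ from $\mathcal N(\Phi)$, averaged over $O$. Then

$$D(Y\|\Phi|O)=|Y|^2_{\Phi^{-1}}-nK-\bar h(Y;\Phi|O).\tag{6}$$

We use three known facts, for variables with finite second moments.

*Entropy power inequality* [19]. If the $Y_j$ are independent and the $t_j>0$ sum to one, then

$$\bar h\Big(\sum_jY_j;\Phi\Big)\ge\sum_jt_j\,\bar h(Y_j;t_j\Phi).\tag{7}$$

If at most one $Y_j$ has nonzero mean, (6) turns this into

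$$D\Big(\sum_jY_j\,\Big\|\,\Phi\Big)\le\sum_jt_j\,D(Y_j\|t_j\Phi).\tag{8}$$

*Talagrand's inequality* [20]. Any $Y$ can be coupled with $G\sim\mathcal N(\Phi)$ so that

$$|Y-G|^2_{\Phi^{-1}}\le D(Y\|\Phi).\tag{9}$$

*Information and estimation* [21]. Let $O_z=\sqrt z\,Y+Z$ with $Z\sim\mathcal N(I)$ independent of $Y$, and let $\psi(z)=I(Y;O_z)$. Then $\psi'(z)=|Y-\mathbb E[Y|O_z]|^2$, and $\psi'$ is nonincreasing.

The following lemma selects the precision of the side information.

*Lemma 2:* For every such $\psi$ and all $a,\nu\in(0,1]$, there is a $z\ge0$ with

$$\nu\psi'(z)+a\psi(z)-(1-a)[\psi(z+1)-\psi(z)]\le\nu\psi'(0)\min\{3\sqrt a,\ a+\nu\}.$$

### B. A Test for Optimality

Fix a local minimizer $\lambda$ of (2) and the quantities of Lemma 1. From now on, sums over pairs $(i,m)$ include only those with $i\ne m$ and $H_{im}\ne0$.

Choose $\kappa\ge0$ and, for each pair, numbers $t_{im},a_{im}\in(0,1]$ such that

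$$s_{im}Q_m\succ F_{im}^HA_iF_{im},\qquad\text{where }s_{im}=\frac{t_{im}a_{im}\mu_{iK}}{\mu_{m1}}.\tag{10}$$

For $L\in\{\Lambda_i,A_i\}$ put

$$T_{im}(L)=LF_{im}\big(s_{im}Q_m-F_{im}^HLF_{im}\big)^{-1}F_{im}^HL.$$

Let $\Xi_{im}$ be any Hermitian matrix that dominates both $T_{im}(\Lambda_i)$ and $T_{im}(A_i)$. Let

$$\Psi_{im}=A_i+T_{im}(A_i)=\big(A_i^{-1}-s_{im}^{-1}F_{im}Q_m^{-1}F_{im}^H\big)^{-1},\tag{11}$$

where the second form is the matrix inversion lemma. Finally, let $\nu_i\in(0,1)$ be the smallest number with

$$(1+\kappa)(1-\nu_i)A_i\preceq\Lambda_i,\tag{12}$$

and let $\delta_{im}=\min\{3\sqrt{a_{im}},\,a_{im}+\nu_i\}$. Since $\Lambda_i=A_i-Q_i$, we have $\nu_i\le\kappa+\|A_i^{-1}\|\|Q_i\|$.

*Theorem 1:* Suppose that these choices can be made so that, for all $i$ and $m$,

$$\sum_mt_{im}\le1,\qquad(1+\kappa)\sum_is_{im}\le1,\tag{13}$$

$$(1+\kappa)\sum_iF_{im}^H\Psi_{im}F_{im}\preceq\kappa A_m,\tag{14}$$

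$$(1+\kappa)\sum_iv^HH_{im}^H\big(\Xi_{im}+\nu_i\delta_{im}\Psi_{im}\big)H_{im}v\le\|v\|^2,\quad\forall v\in\ker H_{mm}.\tag{15}$$

Then $P^*=P_{\rm CB}=\sum\lambda_{ik}$.

*Proof:* Since $P^*\le P_{\rm CB}\le\sum\lambda_{ik}$, it suffices to show $P^*\ge\sum\lambda_{ik}$. Take a code of length $n$ from a sequence that achieves the targets. Define

$$U_m=H_{mm}X_m,\qquad X_m^\perp=X_m-V_mU_m,\qquad\Delta_{im}=H_{im}X_m^\perp.$$

The interference from base-station $m$ at cell $i$ is

$$J_{im}=H_{im}X_m=F_{im}U_m+\Delta_{im}.$$

We have $H_{mm}X_m^\perp=0$, and hence $V_m^H\Sigma_mX_m^\perp=0$. Expanding $|X_m|^2_{\Sigma_m}$ in two ways gives

$$|X_m|^2+\sum_i|J_{im}|^2_{\Lambda_i}=|U_m|^2_{Q_m}+|X_m^\perp|^2+\sum_i|\Delta_{im}|^2_{\Lambda_i}.\tag{16}$$

Each Gaussian variable introduced below is independent of everything before it, unless stated otherwise.

*1) Side information.* Let $\Pi_{im}=\Psi_{im}/(t_{im}\mu_{iK})$. Since $\Phi_{i,K}=\mu_{iK}A_i^{-1}$, (11) gives

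$$\Pi_{im}^{-1}=t_{im}\Phi_{i,K}-a_{im}^{-1}F_{im}C_mF_{im}^H\succ0.\tag{17}$$

Apply Lemma 2 to $Y=\Pi_{im}^{1/2}\Delta_{im}$ with $(a,\nu)=(a_{im},\nu_i)$. Let $O_{im}$ be the observation at the resulting precision $z$, and let $O_i=(O_{im})_m$. This variable is independent of the messages of cell $i$.

For the pair $(i,m)$, a hat denotes conditional expectation given $O_{im}$, and a tilde denotes the remainder. For example, $\tilde J_{im}=J_{im}-\hat J_{im}$.

*2) A bound for one cell.* Since $S_m\preceq C_m$, (17) shows that each matrix $t_{im}\Phi_{i,K}-F_{im}S_mF_{im}^H$ is positive definite. By (13), so is $\Phi_{i,K}-\Omega_i$.

Fix $i$ and drop it from the notation. Let $Z_K\sim\mathcal N(\Phi_K-\Omega)$, and let $Z_l\sim\mathcal N((\mu_l-\mu_{l+1})A_l^{-1})$ for $l<K$. Set

$$Y_k=U+\sum_mJ_m+\sum_{l\ge k}Z_l.$$

By (3), the Gaussian noise in row $k$ of $Y_k$ has unit variance. That row is therefore statistically equivalent to the output of user $k$. With $M_k$ the message of this user, Fano's inequality gives

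$$nr_k-o(n)\le I(M_k;Y_k|M_{<k},O).$$

Multiply by $\mu_k$, sum, and subtract $n$ times (4):

$$-o(n)\le\sum_k\mu_k\Big[\bar h(Y_k;\mu_kA_{k-1}^{-1}|M_{<k},O)-\bar h(Y_k;\mu_kA_k^{-1}|M_{\le k},O)\Big].$$

For $k<K$, apply (7) conditionally to $Y_k=Y_{k+1}+Z_k$, with weight $\mu_{k+1}/\mu_k$ on the first term. This gives

$$\mu_k\bar h(Y_k;\mu_kA_k^{-1}|M_{\le k},O)\ge\mu_{k+1}\bar h(Y_{k+1};\mu_{k+1}A_k^{-1}|M_{\le k},O).$$

The sum telescopes. Put

$$W=\sum_m\tilde J_m+Z_K,\qquad B=U+W+\sum_{l<K}Z_l.$$

Since $Y_1-B$ is a function of $O$, we have $h(Y_1|O)\le h(B)$. Also $h(Y_K|M_{\le K},O)=h(W|O)$. Hence

$$-o(n)\le\mu_1\bar h(B;C)-\mu_K\bar h(W;\Phi_K|O).$$

Define $d=\mu_1D(B\|C)$ and $d'=\mu_KD(W\|\Phi_K|O)$. The $\tilde J_m$ have zero mean and are independent of each other and of $U$. By (6),

$$\mu_1\bar h(B;C)=|U|_Q^2+\sum_m|\tilde J_m|_Q^2-n\,\mathrm{tr}\big(Q(S+\Omega)\big)-d,$$

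$$\mu_K\bar h(W;\Phi_K|O)=\sum_m|\tilde J_m|_A^2-n\,\mathrm{tr}(A\Omega)-d'.$$

Subtracting and restoring the index $i$, we obtain

$$n\,\mathrm{tr}(Q_iS_i-\Lambda_i\Omega_i)-o(n)\le|U_i|^2_{Q_i}-\sum_m|\tilde J_{im}|^2_{\Lambda_i}+d_i'-d_i.\tag{18}$$

Thus a cell can gain $d_i'$ from non-Gaussian interference, and it loses $d_i$ from a non-Gaussian output.

*3) Separating the interferers.* Let $W_{im}$ be $\tilde J_{im}$ plus noise with law $\mathcal N(t_{im}\Phi_{i,K}-F_{im}S_mF_{im}^H)$. Then $W_i$ can be realized as $\sum_mW_{im}$ plus noise with law $\mathcal N((1-\sum_mt_{im})\Phi_{i,K})$. Given $O_i$, these terms are independent and have zero mean. By (8),

$$d_i'\le\sum_md'_{im},\qquad d'_{im}=\mu_{iK}t_{im}D(W_{im}\|t_{im}\Phi_{i,K}|O_{im}).\tag{19}$$

*4) A bound for one pair.* Fix $(i,m)$ and drop the double subscript. Take a copy $W^\circ$ of $W_m$ and couple it with $G\sim\mathcal N(\Phi_{m,K})$ as in (9). The pair $(W^\circ,G)$ is independent of everything else. The difference $\Theta_m=W^\circ-G$ has zero mean. Since conditioning cannot decrease the divergence,

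$$|\Theta_m|^2_{A_m}\le d_m'.\tag{20}$$

Let $Z'\sim\mathcal N(\Phi_{m,1}-\Phi_{m,K})$ and $B^\circ=U_m+W^\circ+Z'$. Then $B^\circ$ has the law of $B_m$, and $\mathbb E[B^\circ|O]=\hat U_m$. Define

$$B'=B^\circ-\hat U_m+Z'',\qquad Z''\sim\mathcal N((a^{-1}-1)C_m),$$

$$O'=\tilde\Delta-F\Theta_m+Z''',\qquad Z'''\sim\mathcal N(\Pi^{-1}).$$

Then

$$FB'+O'=\tilde J+F(G+Z'+Z'')+Z'''.$$

The Gaussian part is independent of $(X_m,O)$. By (17), its covariance is $t\Phi_{i,K}-FS_mF^H$. So $FB'+O'$ has the same joint law with $O$ as $W_{im}$. The same linear map sends $\mathcal N(C_m/a)\otimes\mathcal N(\Pi^{-1})$ to $\mathcal N(t\Phi_{i,K})$. Data processing and the chain rule give

$$D(W_{im}\|t\Phi_{i,K}|O)\le D(O'\|\Pi^{-1}|O)+D(B'\|a^{-1}C_m|O,O').\tag{21}$$

Let $\iota=h(O'|O)-h(Z''')$. Since $\Theta_m$ is independent of $(\Delta,O)$, the first term of (21) equals

$$|\tilde\Delta|^2_\Pi+|F\Theta_m|^2_\Pi-\iota.$$

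Conditioning on $\Theta_m$ shows that

$$\iota\ge I(\Delta;\Delta+Z'''|O)=\psi(z+1)-\psi(z),$$

because the precisions of independent Gaussian observations add.

By (8) and then (6), the second term of (21) is at most

$$aD(B^\circ-\hat U_m\|C_m|O,O')=a\Big[D(B^\circ\|C_m)-|\hat U_m|^2_{C_m^{-1}}+I(B^\circ;O)+I(B^\circ;O'|O)\Big].$$

Here $I(B^\circ;O)\le I(\Delta;O)=\psi(z)$. Also $I(B^\circ;O'|O)\le\iota$, because $h(O'|B^\circ,O)\ge h(Z''')$. The information terms in (21) therefore total at most

$$a\psi(z)-(1-a)[\psi(z+1)-\psi(z)]\le\nu_i\delta\,|\Delta|^2_\Pi-\nu_i|\tilde\Delta|^2_\Pi,$$

by the choice of $z$. Multiplying (21) by $\mu_{iK}t$ gives

$$d'_{im}\le s\,d_m-s|\hat U_m|^2_{Q_m}+|F\Theta_m|^2_\Psi+(1-\nu_i)|\tilde\Delta|^2_\Psi+\nu_i\delta\,|\Delta|^2_\Psi.\tag{22}$$

Next consider the revealed interference $\hat J=F\hat U_m+\hat\Delta$. Completing the square in $\hat U_m$ gives

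$$|\hat J|^2_{\Lambda_i}\le s|\hat U_m|^2_{Q_m}+|\hat\Delta|^2_{\Lambda_i+T(\Lambda_i)}.\tag{23}$$

By (11) and (12), $(1+\kappa)(1-\nu_i)\Psi\preceq\Lambda_i+(1+\kappa)\Xi$. Add $1+\kappa$ times (22) to (23), and use $|\Delta|_L^2=|\hat\Delta|_L^2+|\tilde\Delta|_L^2$. The result is

$$|\hat J|^2_{\Lambda_i}+(1+\kappa)d'_{im}\le|\Delta|^2_{\Lambda_i}+(1+\kappa)\Big[s\,d_m+|F\Theta_m|^2_\Psi+|\Delta|^2_{\Xi+\nu_i\delta\Psi}\Big].\tag{24}$$

*5) Summation.* Fix $m$ and sum (24) over $i$. Including the factor $1+\kappa$, the three bracketed terms contribute at most $d_m$, $\kappa d_m'$ and $|X_m^\perp|^2$. This follows from (13), from (14) and (20), and from (15), respectively. Now sum over $m$ and use (19):

$$\sum_{i,m}|\hat J_{im}|^2_{\Lambda_i}+\sum_i(d_i'-d_i)\le\sum_m|X_m^\perp|^2+\sum_{i,m}|\Delta_{im}|^2_{\Lambda_i}.\tag{25}$$

Finally, sum (18) over $i$ and substitute $|\tilde J_{im}|^2_{\Lambda_i}=|J_{im}|^2_{\Lambda_i}-|\hat J_{im}|^2_{\Lambda_i}$. By (5), (25) and (16),

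$$n\sum_{i,k}\lambda_{ik}-o(n)\le\sum_m|X_m|^2.\qquad\blacksquare$$

The benefit of the side information is the factor $\delta_{im}$ in (15). When the leakage is small, (10) allows a small $a_{im}$, so $\delta_{im}$ is small and (15) tolerates a large $H_{im}$.

## IV. SPATIALLY SEPARATED CELLS

### A. Conditions on the Channels and Targets

We now give conditions that can be checked without solving (2). Let $\mathbf H_m$ be the $NK\times N_t$ matrix that stacks $H_{1m},\dots,H_{Nm}$. For $\tau\ge1$, let

$$D_{im}=H_{im}H_{im}^H+\tau^{-1}I,\qquad\mathbf D_m=\mathrm{diag}(D_{1m},\dots,D_{Nm}).$$

*Theorem 2:* For every $\omega\ge1$ there is a $c=c(\omega)>0$, independent of $N$, $K$ and $N_t$, with the following property. Suppose that for some $\tau\ge1$ and $\rho\in(0,c]$, and for all indices:

1. *Gains:* $H_{ii}H_{ii}^H\succeq\omega^{-1}I$ and $\|H_{im}\|^2\le\omega$, including $m=i$.
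2. *Targets:* $\tau/\omega\le1+\gamma_{ik}\le\tau$.
3. *Separation:* $(1-\rho)\mathbf D_m\preceq\mathbf H_m\mathbf H_m^H+\tau^{-1}I\preceq(1+\rho)\mathbf D_m$.
4. *Summability:* the numbers $\epsilon_{im}=\min\{\rho^2,\tau\|H_{im}\|^2\}$ satisfy $\sum_{i\ne m}\epsilon_{im}\le c$ and $\sum_{m\ne i}\epsilon_{im}\le c$.

Then (2) is feasible and $P^*=P_{\rm CB}$.

If Condition 3 holds without the terms $\tau^{-1}I$, and $N\rho^2\le c$, then Conditions 3 and 4 hold for every $\tau$. In that case the theorem covers arbitrarily high targets on one fixed network.

*Proof:* We write $x\lesssim y$ when $x\le C'y$ for a constant $C'$ that depends only on $\omega$, and $x\asymp y$ when this holds in both directions. We take $c\le1/2$ small in terms of these constants.

*1) A local minimizer.* Fix $m$ and write $H=H_{mm}$. Let $G$ stack the $H_{im}$ with $i\ne m$. Let $\Lambda$ and $D$ be the corresponding block-diagonal matrices formed from the $\Lambda_i$ and the $D_{im}$. Conditions 1 and 3 give

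$$\|D^{-1/2}GH^H\|\le\rho\sqrt{2\omega},\qquad\tfrac12D\preceq GG^H+\tau^{-1}I\preceq2D,\qquad\|D\|\le2\omega.\tag{26}$$

Suppose that all uplink powers lie in $(0,4\omega\tau]$. Then

$$\Lambda^{-1}+GG^H\succeq D/(8\omega).\tag{27}$$

The matrix inversion lemma gives

$$Q_m^{-1}=HH^H-HG^H(\Lambda^{-1}+GG^H)^{-1}GH^H.$$

The subtracted term has norm at most $16\omega^2\rho^2$. For small $c$ it follows that

$$\omega^{-1}I\preceq Q_m\preceq2\omega I.\tag{28}$$

Every $L\succ0$ satisfies $[L^{-1}]_{kk}\ge1/[L]_{kk}$. Hence, for $k\in\mathcal S$,

$$f_i(\mathcal S)-f_i(\mathcal S\setminus k)=\log\Big(1+\lambda_{ik}\big[(Q_i+\Lambda_{i,\mathcal S\setminus k})^{-1}\big]_{kk}\Big)\ge\log\Big(1+\frac{\lambda_{ik}}{2\omega}\Big).\tag{29}$$

So setting every power to $2\omega\tau$ is feasible.

Let $\lambda$ minimize (2) within the box $[0,4\omega\tau]^{NK}$. The single-user constraints give $\lambda_{ik}\ge\gamma_{ik}/\omega$. If $\lambda_{ik}>2\omega\gamma_{ik}$, then (29) makes every constraint containing this user slack. We could then decrease $\lambda_{ik}$, since doing so only helps the other cells. Therefore

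$$\gamma_{ik}/\omega\le\lambda_{ik}\le2\omega\gamma_{ik}.\tag{30}$$

Thus $\lambda$ is interior to the box and is a local minimizer of (2). By (28), (30) and Condition 2, all eigenvalues of $A_i$ are $\asymp\tau$.

*2) The leakage.* The stacked leakage $F=GV_m$ satisfies

$$\Lambda F=(\Lambda^{-1}+GG^H)^{-1}GH^HQ_m,\qquad F=GH^HQ_m-GG^H\Lambda F.$$

By (26)–(28), the first identity gives $\|D^{1/2}\Lambda F\|\lesssim\rho$. The second then gives $\|F\|\lesssim\rho$. Hence $\|D_{im}^{1/2}LF_{im}\|\lesssim\rho$ for $L\in\{\Lambda_i,A_i\}$.

If $\tau\|H_{im}\|^2\le\rho^2$, we use a different bound. In that case $\|D_{im}\|\le2/\tau$, while $\|L\|\lesssim\tau$ and $\|V_m\|^2\le\|V_m^H\Sigma_mV_m\|=\|Q_m\|$. These give $\|D_{im}^{1/2}LF_{im}\|^2\lesssim\tau\|H_{im}\|^2$. In both cases,

$$\|D_{im}^{1/2}LF_{im}\|^2\lesssim\epsilon_{im},\qquad L\in\{\Lambda_i,A_i\}.\tag{31}$$

Taking $L=A_i$ and using $D_{im}\succeq\tau^{-1}I$, we get

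$$\|F_{im}^HA_iF_{im}\|\asymp\tau\|F_{im}\|^2\lesssim\epsilon_{im}.\tag{32}$$

*3) The weights.* For $l\ge k$, (28) places $[A_{i,l}^{-1}]_{kk}$ between $(2\omega+\lambda_{ik})^{-1}$ and $(\omega^{-1}+\lambda_{ik})^{-1}$. Both are $\asymp1/\tau$. So (3) gives

$$\mu_{ik}\asymp\tau(1+[\Omega_i]_{kk}).$$

Let $\mu_{\max}$ be the largest weight in the network. From $S_m\preceq C_m$, (32) and Condition 4, we have $\|\Omega_i\|\lesssim c\,\mu_{\max}/\tau$. Thus $\mu_{\max}\lesssim\tau+c\,\mu_{\max}$. For small $c$, all weights are therefore $\asymp\tau$.

*4) The test.* Choose

$$t_{im}=\epsilon_{im}/c,\qquad a_{im}=\sqrt c,\qquad\kappa=1/\tau.$$

Then $s_{im}\asymp\epsilon_{im}/\sqrt c$, and Condition 4 gives (13) for small $c$.

By (32), $F_{im}^HA_iF_{im}\preceq\frac12s_{im}Q_m$ for small $c$. So (10) holds and $\Psi_{im}\preceq2A_i$. The left side of (14) then has norm $\lesssim c$, whereas the eigenvalues of $\kappa A_m$ are $\asymp1$. This gives (14).

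For (15), take $\Xi_{im}=T_{im}(\Lambda_i)+T_{im}(A_i)$. By (31),

$$\|D_{im}^{1/2}\Xi_{im}D_{im}^{1/2}\|\lesssim\epsilon_{im}/s_{im}\lesssim\sqrt c.$$

Also $\nu_i\lesssim1/\tau$, so $\|\nu_i\delta_{im}\Psi_{im}\|\lesssim c^{1/4}$. The left side of (15) is therefore $\lesssim c^{1/4}\,v^HG^HD^{-1}Gv$. By (26), $G^HD^{-1}G\preceq2I$. So (15) holds for small $c$, and Theorem 1 applies. $\blacksquare$

The proof gives a value of $c$ that is inverse polynomial in $\omega$. We have not optimized it.

### B. Large Antenna Arrays

Let all channel coefficients be independent, and let the entries in row $k$ of $H_{im}$ be $\mathcal{CN}(0,\beta_{imk}/N_t)$. The factor $1/N_t$ only fixes the unit of power. Assume $\beta_{iik}\ge1/\omega$ and $\beta_{imk}\le\omega$, and write $\beta_{im}=\max_k\beta_{imk}$.

*Corollary 1:* Let $\eta\in(0,1)$. In each of the following cases, with probability at least $1-\eta$, we have $P^*=P_{\rm CB}$ simultaneously for all the stated targets.

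(a) The targets satisfy $\max(1+\gamma_{ik})\le\omega\min(1+\gamma_{ik})$, and
$$N_t\ge C_1N\big(NK+\log(1/\eta)\big).$$

(b) The targets satisfy $1+\gamma_{ik}\le\omega$. For some $p\in(0,1)$, every row and column of the matrix $(\beta_{im}^p)$ sums to at most $\omega$, and
$$N_t\ge C_2\big(K+\log(N/\eta)\big).$$

Here $C_1$ depends only on $\omega$, and $C_2$ only on $\omega$ and $p$.

*Proof:* We use the following consequence of [22], applied to real and imaginary parts. Let $Y$ have $N_t$ columns and independent $\mathcal{CN}(0,1/N_t)$ entries. Let $0\preceq L\preceq I$, $u\ge1$ and $\mathrm{tr}L+u\le N_t$. Then, with probability at least $1-e^{-u}$,

$$\|L^{1/2}(YY^H-I)L^{1/2}\|\le C_0\sqrt{(\mathrm{tr}L+u)/N_t},\tag{33}$$

where $C_0$ is an absolute constant.

Write $\mathbf H_m=\mathbf B^{1/2}Y$, where $\mathbf B$ is diagonal with entries $\beta_{imk}$. Suppose that $\mathbf H_m\mathbf H_m^H+\tau^{-1}I$ lies between $(1\pm\rho_0)(\mathbf B+\tau^{-1}I)$, with $\rho_0\le1/2$. Then so does its block-diagonal part $\mathbf D_m$, and Condition 3 holds with $\rho=4\rho_0$.

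For (a), apply (33) to each $m$ with $L=I$ and $u=1+\log(N/\eta)$. This gives Condition 3 for every $\tau$, with $\rho_0=C_0\sqrt{(NK+u)/N_t}$. It also gives Condition 1 with $2\omega$ in place of $\omega$. For large $C_1$, both $\rho$ and $N\rho^2$ are at most $c(2\omega)$. Theorem 2 applies with $\tau=\max(1+\gamma_{ik})$.

For (b), take $\tau=\omega$ and $u=1+\log(2N^2/\eta)$. Apply (33) to each $m$ with $L=\mathbf B(\mathbf B+\tau^{-1}I)^{-1}$. Since $x/(1+x)\le x^p$, we have $\mathrm{tr}L\le K\omega^2$. This gives Condition 3 with $\rho_0=C_0\sqrt{(K\omega^2+u)/N_t}$.

Apply (33) also to each of the $N^2$ blocks of size $K\times N_t$, with $L=I$. This gives Condition 1 with $2\omega$, and $\|H_{im}\|^2\le2\beta_{im}$. Hence

$$\epsilon_{im}\le\rho^{2(1-p)}(2\omega\beta_{im})^p.$$

The sums in Condition 4 are at most $2\omega^2\rho^{2(1-p)}$. For large $C_2$, Theorem 2 applies. $\blacksquare$

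For a regular planar layout with path-loss exponent greater than two, the sums in (b) are bounded independently of $N$ for a suitable $p$. This case allows far fewer antennas than the $NK$ needed for network-wide zero-forcing.

## V. THE EXACT THRESHOLD FOR TWO CELLS

Let $N=2$ and $K=1$, so that $P_{\rm CB}$ is the linear beamforming optimum of [1]. In this section $i$ always denotes the cell other than $m$. Write $H_{mm}=h_m^H$ and $H_{im}=g_m^H$, and assume that $h_m$ and $g_m$ are linearly independent. Let $\gamma_m=\theta_m\tau$, with $\theta_m>0$ fixed. Define

$$\rho_m=\frac{|g_m^Hh_m|}{\|g_m\|\|h_m\|},\qquad q_m=\frac1{\|h_m\|^2(1-\rho_m^2)},\qquad p_m=q_m\theta_m.$$

Thus $p_m\tau$ is the zero-forcing power of base-station $m$. Further define

$$b_m=\frac{\theta_m\|g_m\|^2}{\theta_i\|h_m\|^2},\qquad w_m=\min\Big\{1,\frac{p_i}{p_m}\Big\},\qquad\chi_m=\inf_{0<s\le w_m}\Big(b_ms+\frac{\rho_m^2}s\Big).$$

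*Theorem 3:* If $\max(\chi_1,\chi_2)<1$, then $P^*=P_{\rm CB}$ for all sufficiently large $\tau$. If $\max(\chi_1,\chi_2)>1$, then $\limsup_{\tau\to\infty}P^*/P_{\rm CB}<1$.

*Proof:* Here $Q_m^{-1}=h_m^H(I+\lambda_ig_mg_m^H)^{-1}h_m$, so $\|h_m\|^{-2}\le Q_m\le q_m$. Problem (2) is thus feasible, and its minimizer satisfies $\lambda_m=\gamma_mQ_m$. As $\tau\to\infty$, it follows that

$$Q_m\to q_m,\qquad A_m/\tau\to p_m,\qquad P_{\rm CB}/\tau\to p_1+p_2.$$

Moreover,

$$F_{im}=\frac{g_m^Hh_m\,Q_m}{1+\lambda_i\|g_m\|^2},\qquad A_i|F_{im}|\to\frac{\rho_mq_m\|h_m\|}{\|g_m\|}.$$

In particular $F_{im}=O(1/\tau)$. By (3), $\mu_i=A_i(1+\Omega_i)=A_i+O(\mu_m/\tau)$ for both cells. Hence $\mu_i/\tau\to p_i$.

*Optimality.* Suppose that $\chi_m<1$ for both $m$. Fix $s_m\in(0,w_m)$ with $b_ms_m+\rho_m^2/s_m<1$. In Theorem 1 choose

$$t_{im}=1,\qquad a_{im}=s_m\mu_m/\mu_i,\qquad\kappa=\tau^{-3/2}.$$

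Then $s_{im}=s_m$. For large $\tau$ we have $a_{im}<1$, and (10) and (13) hold. The left side of (14) is $O(1/\tau)$ and its right side is of order $\tau^{-1/2}$, so (14) holds too.

All these quantities are scalars, so $T_{im}(\lambda_i)\le T_{im}(A_i)$ and we may take $\Xi_{im}=T_{im}(A_i)$. Then

$$\Xi_{im}\to\frac{\rho_m^2q_m\|h_m\|^2}{s_m\|g_m\|^2},\qquad\limsup\,\nu_i\delta_{im}\Psi_{im}\le q_i\,\frac{s_mp_m}{p_i}.$$

The second bound uses $\nu_i\le\kappa+Q_i/A_i$ and $\delta_{im}\le a_{im}+\nu_i$. For a unit vector $v\perp h_m$,

$$|g_m^Hv|^2\le\|g_m\|^2(1-\rho_m^2)=\frac{\|g_m\|^2}{q_m\|h_m\|^2}.$$

The left side of (15) is therefore at most $\rho_m^2/s_m+b_ms_m+o(1)$. This is below one for large $\tau$, so Theorem 1 applies.

*Suboptimality.* Suppose that $\chi_m>1$. Write $\rho=\rho_m$, $w=w_m$, $k=b_m^{-1/2}$ and $x=\max\{1,\rho k/w\}$. Then

$$w(x^2-1)-2\rho kx+k^2=k^2(1-\chi_m)<0.\tag{34}$$

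To check this, note that $\chi_m=2\rho/k$ if $\rho k\le w$, and $\chi_m=w/k^2+\rho^2/w$ otherwise. Let $y=1$ if $p_m\le p_i$, and $y=x^2$ otherwise. Fix a small $\varepsilon>0$.

Base-station $m$ splits off a common message of rate $\log(1+\varepsilon y)$, which both users decode [2]. The rest of its message, and the message of the other cell, are sent by zero-forcing. All codebooks are Gaussian. The received powers are:

| | Private signal | Common signal |
|---|---|---|
| User $m$ | $(1+\gamma_m)/(1+\varepsilon y)$ | $\varepsilon x^2(1+\gamma_m)$ |
| User $i$ | $(1+\gamma_i)(1+\varepsilon y-\varepsilon)$ | $\varepsilon(1+\gamma_i)$ |

Each user sees a two-input Gaussian multiple-access channel. Because $1\le y\le x^2$, the private-rate and sum-rate constraints hold at both users. The constraint on the common rate alone holds for large $\tau$.

With the best relative phase, the least power that delivers amplitude $u$ along $h_m$ and amplitude $u'$ along $g_m$ is

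$$q_m\Big(u^2-2\rho uu'\frac{\|h_m\|}{\|g_m\|}+u'^2\frac{\|h_m\|^2}{\|g_m\|^2}\Big).$$

The total power divided by $\tau$ therefore tends to

$$p_m\Big[\frac1{1+\varepsilon y}+\varepsilon(x^2-2\rho kx+k^2)\Big]+p_i(1+\varepsilon y-\varepsilon).$$

At $\varepsilon=0$ this equals $p_1+p_2$. The choice of $y$ gives $p_m(x^2-y)+p_i(y-1)=p_mw(x^2-1)$. So the derivative at $\varepsilon=0$ is $p_m$ times the left side of (34), which is negative. A small fixed $\varepsilon$ thus saves a fixed fraction of the power. $\blacksquare$

Return to the example of Section II-D, with equal targets. There $w_m=1$, $b_m=\beta^2$ and $\rho_m=\cos\varphi$. At high SINR, coordinated beamforming is exactly optimal for $\beta<\beta^*$ and strictly suboptimal for $\beta>\beta^*$, where

$$\beta^*=\begin{cases}\sin\varphi,&0<\varphi\le45^\circ,\\[2pt]1/(2\cos\varphi),&45^\circ\le\varphi<90^\circ.\end{cases}$$

For instance, if $\cos^2\varphi=1/64$, it remains optimal until the cross link is about 12 dB stronger than the direct link.

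Theorem 3 also shows that the constant in Theorem 2 must depend on $\omega$. Indeed $\chi_m\ge2\rho_m\sqrt{b_m}$. So for any $\rho_m>0$, a large enough cross gain or a large enough ratio of targets makes beamforming suboptimal.

## VI. CONCLUSION

This paper shows that the dual uplink solution of the coordinated beamforming problem can certify optimality over all codes. For sufficiently separated cells with a bounded range of gains and balanced targets, coordinated beamforming with per-cell DPC attains the minimum total power exactly, at any SINR and with cross links that may exceed the direct links. For two cells with one user each, the same converse is tight at high SINR up to the point where a common message starts to help.

Several questions remain open. The constants in Section IV are not optimized, and we do not know whether order $NK$ antennas suffice in Corollary 1(a). The exact threshold is unknown at moderate SINR and for more than two users. Overloaded cells and the maximum per-antenna power criterion of [1] are not covered.

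## APPENDIX

### A. Proof of Lemma 1

Every feasible $\lambda$ is strictly positive. For nonempty $\mathcal S$, the derivative of $f_i(\mathcal S;\theta\lambda)$ at $\theta=1$ is

$$\mathrm{tr}\,\Sigma_i^{-1}-\mathrm{tr}\,(\Sigma_i+H_{ii}^H\Lambda_{i,\mathcal S}H_{ii})^{-1}>0.\tag{35}$$

So the Mangasarian–Fromovitz constraint qualification holds. There are multipliers $\pi_{i,\mathcal S}\ge0$, zero on the slack constraints, such that the gradient of $\sum\pi_{i,\mathcal S}f_i(\mathcal S;\cdot)$ at $\lambda$ is the all-ones vector.

Let $\mu_{ik}=\sum_{\mathcal S\ni k}\pi_{i,\mathcal S}$, and sort the users of each cell by nonincreasing weight. Put

$$\hat f_i(\lambda')=\sum_l(\mu_{il}-\mu_{i,l+1})f_i(\{1,\dots,l\};\lambda').$$

Each $f_i(\cdot;\lambda')$ is a polymatroid rank function. By the greedy theorem [23], $\hat f_i(\lambda')$ is the largest $\mu$-weighted rate sum in that polymatroid. Hence $\hat f_i(\lambda')\le\sum_{\mathcal S}\pi_{i,\mathcal S}f_i(\mathcal S;\lambda')$ for all $\lambda'>0$.

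At $\lambda'=\lambda$ the right side equals $\sum_k\mu_{ik}r_{ik}$, which is at most $\hat f_i(\lambda)$. So equality holds there, which proves (4). The two sides also have the same gradient at $\lambda$. Thus the gradient of $\sum_i\hat f_i$ is the all-ones vector.

Define

$$\Sigma_{i,l}=\Sigma_i+H_{ii}^H\Lambda_{i,\{1,\dots,l\}}H_{ii},$$

$$\bar\Phi_{i,k}=\sum_{l\ge k}(\mu_{il}-\mu_{i,l+1})\Sigma_{i,l}^{-1},\qquad\bar S_i=\mu_{i1}\Sigma_i^{-1}-\bar\Phi_{i,1}\succeq0.$$

The matrix inversion lemma gives

$$H_{ii}\Sigma_{i,l}^{-1}H_{ii}^H=A_{i,l}^{-1},\qquad\Sigma_i^{-1}-\Sigma_{i,l}^{-1}=V_i(Q_i^{-1}-A_{i,l}^{-1})V_i^H.$$

Hence $\bar S_i=V_iS_iV_i^H$ and $S_i\succeq0$. Differentiation gives

$$\frac{\partial\hat f_i}{\partial\lambda_{ik}}=[\Phi_{i,k}]_{kk},\qquad\frac{\partial\hat f_m}{\partial\lambda_{ik}}=-[H_{im}\bar S_mH_{im}^H]_{kk}\quad(m\ne i).$$

This proves (3), which in turn forces $\mu_{ik}>0$. Differentiating $\sum_i\hat f_i$ along $\lambda$ and using (35) gives $\sum\lambda_{ik}=\sum_i\mathrm{tr}\,\bar S_i$. Since $\mathrm{tr}(Q_iS_i)=\mathrm{tr}(\Sigma_i\bar S_i)$, (5) follows.

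For achievability, fix a cell and drop its index. Let $h^H$ be the direct channel of user $k$. Define its beamformer $\mathbf w_k$ by the rank-one matrix

$$\mathbf w_k\mathbf w_k^H=\mu_k(\Sigma_{k-1}^{-1}-\Sigma_k^{-1}).$$

Summation by parts gives

$$\bar\Phi_k+\sum_{l\ge k}\mathbf w_l\mathbf w_l^H=\mu_k\Sigma_{k-1}^{-1},\qquad\bar\Phi_k+\sum_{l>k}\mathbf w_l\mathbf w_l^H=\mu_k\Sigma_k^{-1}.$$

In particular, the transmit covariance is $\bar S$. By (3), the noise plus intercell interference at user $k$ is $h^H\bar\Phi_kh$. With DPC [24] against users $1,\dots,k-1$, this user achieves the rate

$$\log\frac{h^H\Sigma_{k-1}^{-1}h}{h^H\Sigma_k^{-1}h}=\log(1+\lambda_kh^H\Sigma_{k-1}^{-1}h)=\log\frac{\det A_k}{\det A_{k-1}}.$$

These rates form the greedy vertex for the chosen order. By (4), the target vector lies on the face of the polymatroid that maximizes the weighted sum. That face is the convex hull of the greedy vertices obtained by breaking ties among equal weights [23]. The covariance $\bar S$ does not depend on how ties are broken. Time-sharing among these orders therefore achieves the targets with power $\sum_i\mathrm{tr}\,\bar S_i=\sum\lambda_{ik}$. $\blacksquare$

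### B. Proof of Lemma 2

Let $\phi(z)$ denote the left side of the inequality, and let $e_j=\psi'(j\nu)$. Since $\psi'$ is nonnegative and nonincreasing, and $\nu\le1$,

$$\psi(j\nu)\le j\nu e_0,\qquad\psi(j\nu+1)-\psi(j\nu)\ge\nu e_{j+1}.$$

Hence

$$\phi(j\nu)\le\nu\big[e_j-e_{j+1}+a(j+1)e_0\big].$$

Average over $j=0,\dots,\ell-1$, where $\ell=\lceil a^{-1/2}\rceil$. For some $j$,

$$\phi(j\nu)\le\nu e_0\Big[\frac1\ell+\frac{a(\ell+1)}2\Big]\le3\sqrt a\,\nu e_0.$$

For the other bound, use $\psi'(1)\le\psi(1)$ to get

$$\phi(0)=\nu e_0-(1-a)\psi(1),\qquad\phi(1)\le(a+\nu)\psi(1).$$

Average these with weights $(a+\nu)/(1+\nu)$ and $(1-a)/(1+\nu)$. The terms in $\psi(1)$ cancel, so $\min\{\phi(0),\phi(1)\}\le(a+\nu)\nu e_0$. $\blacksquare$
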